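# A Short Proof of Consistency for Latent Structural Ramp Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of McAllester and Keshet that regularized latent structural ramp loss is consistent for any feature map of finite or infinite dimension. A learned weight vector has norm $o(\sqrt n)$, and its scores can be approximately recovered from $o(n)$ signs of random projections. Hoeffding's bound for a finite class therefore takes the place of the PAC-Bayesian theorem. The proof removes the logarithmic factors from the hypotheses and also applies to the deterministic predictor and to probit loss. One hypothesis of the published statement needs a correction, which we show to be necessary.

## 1 Introduction

A speech recognizer or a translation system is judged by a *task loss*, such as the fraction of words it gets wrong. The task loss of a linear predictor ignores the length of the weight vector, so regularized training works with a *surrogate loss* instead. Two such surrogates are structural ramp loss [7] and structural probit loss [11]. A surrogate is *consistent* if training on it brings the task loss, as the sample grows, down to the infimum over all linear predictors.

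McAllester and Keshet [14] proved that both surrogates are consistent, even with latent labels and infinitely many features. Their main theorem concerns ramp loss. Its proof starts from a PAC-Bayesian theorem [3], specializes it to Gaussian posteriors, and converts the resulting probit bound into a ramp bound by a tail estimate. PAC-Bayesian arguments are applied to other structural losses in [2, 10]. A second way to bound such losses goes through Rademacher complexity and a vector contraction inequality [5, 13].

This paper proves the theorem by counting. Draw $k$ Gaussian vectors independently of the data. Flip the sign of each so that it points toward the weight vector $w$, and average. After rescaling, this average gives nearly the same scores as $w$ once $k$ is large compared with $\|w\|^2$. There are only $2^k$ possible averages, so they all generalize when $k$ is small compared with the sample size $n$. Regularization makes $\|w\|^2=o(n)$, which leaves room for both requirements. The only concentration result used is Hoeffding's lemma, and no result of [14] is assumed.

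The ingredients have been used elsewhere. Proving margin bounds by random approximation from a finite class goes back to [15]. Versions based on random projection and rounding appear in [1, 8], and a version based on estimators of bounded variance appears in [6]. Signs of random projections are used to estimate inner products and angles in [4, 12]. The estimator in lemma 1 is the one used in [16] to save memory in language models. What we add is the observation that this estimator reduces the consistency theorem to a variance calculation and a bound for a finite class.

## 2 Formal Setting and Review

We work in the setting of [14]. The pairs $(x_1,y_1),(x_2,y_2),\dots$ are IID with values in $\mathcal X\times\mathcal Y$. A prediction is an element $s$ of the finite set $\mathcal S=\mathcal Y\times\mathcal Z$, where $\mathcal Z$ holds the latent labels, and it costs $L(y,s)\in[0,1]$. The measurable feature map satisfies $\phi(x,s)\in\ell_2$ and $\|\phi(x,s)\|\le1$. We call $w^\top\phi(x,s)$ the *score* of $s$ and write its distance from the top score as

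$$m_w(x,s)=\max_t w^\top\phi(x,t)-w^\top\phi(x,s)\ \ge\ 0.$$

Task loss (with ties broken pessimistically), ramp loss and probit loss then take the following form, where $\epsilon$ is a sequence of independent standard normal variables.¹

$$
\begin{aligned}
L(w,x,y)&=\max_{s:\ m_w(x,s)=0}L(y,s)\\
L_{\rm ramp}(w,x,y)&=\max_s\ \big(L(y,s)-m_w(x,s)\big)\\
L_{\rm probit}(w,x,y)&=\mathbb E_\epsilon\,[L(w+\epsilon,x,y)]
\end{aligned}
$$

For each loss, omitting $(x,y)$ denotes the expectation, as in $L_{\rm ramp}(w)$. A hat denotes the average over the first $n$ pairs, as in $\hat L^n_{\rm ramp}(w)$. We set $L^*=\inf_{w\in\ell_2}L(w)$.

Since $m_w\ge0$ and $m_{\alpha w}=\alpha m_w$ for $\alpha>0$, the definitions give

$$0\le L(w,x,y)\le L_{\rm ramp}(w,x,y)\le1,\qquad \lim_{\alpha\to\infty}L_{\rm ramp}(\alpha w,x,y)=L(w,x,y).\tag{1}$$

By bounded convergence it follows that

$$\inf_{w\in\ell_2}L_{\rm ramp}(w)=L^*.\tag{2}$$

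Adapting a notion from [6], we call a random sequence $v$ a *$\sigma$-approximation* of $w\in\ell_2$ if $\mathbb E[((v-w)^\top u)^2]\le\sigma^2$ whenever $\|u\|\le1$. Replacing $w$ by $v$ moves the score of $s$ by $d_s=(v-w)^\top\phi(x,s)$, so it moves ramp loss by at most $2\max_s|d_s|$. Since $\mathbb E\max_s|d_s|\le(\sum_s\mathbb E\,d_s^2)^{1/2}$, a $\sigma$-approximation satisfies the following for every $(x,y)$, with $K=2\sqrt{|\mathcal S|}$.

$$\mathbb E\,\big|L_{\rm ramp}(v,x,y)-L_{\rm ramp}(w,x,y)\big|\le K\sigma\tag{3}$$

We use (3) twice. The first use shows that for $w\in\ell_2$ and $\sigma>0$,

$$L^*\ \le\ L_{\rm probit}(w/\sigma)\ \le\ L_{\rm ramp}(w)+K\sigma.\tag{4}$$

Task loss is scale invariant, so the middle term equals $\mathbb E\,[L(v)]$ for the $\sigma$-approximation $v=w+\sigma\epsilon$. The upper bound now follows from (1) and (3). For the lower bound, let $v^{(j)}\in\ell_2$ be $v$ truncated to its first $j$ coordinates. Then $L^*\le L_{\rm ramp}(\alpha v^{(j)})$ by (2). Letting $j\to\infty$ and then $\alpha\to\infty$ gives $L^*\le L(v)$ almost surely, by bounded convergence and (1).

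## 3 Consistency of Ramp Loss

The learning rule is the following, where $\gamma_n>0$ and any minimizer may be chosen.²

$$\hat w_n\in\operatorname*{argmin}_{w\in\ell_2}\ \ \hat L^n_{\rm ramp}(w)+\frac{\gamma_n}{2n}\|w\|^2\tag{5}$$

**Theorem 1** (Consistency of ramp loss). *Suppose that $\gamma_n\to\infty$ and $\gamma_n/n\to0$. Then almost surely, for every positive sequence $c_n\to\infty$,*

$$\lim_{n\to\infty}L_{\rm probit}(c_n\hat w_n)=\lim_{n\to\infty}L(\hat w_n)=\lim_{n\to\infty}L_{\rm ramp}(\hat w_n)=L^*.$$

The main theorem of [14] (theorem 3 there) is the first limit for $c_n=\ln n$, under the stronger assumption $\gamma_n/\ln^2n\to\infty$. Its other assumption is printed as $\gamma_n/(n\ln n)\to0$. The proof there, however, uses $\gamma_n/n\to0$ to discard the term $\gamma_n\alpha^2/2n$ in its equation (14). Section 5 shows that the conclusion can fail whenever $\gamma_n/n\not\to0$. Theorem 1 thus covers every sequence $\gamma_n$ for which the printed statement is true.

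We derive theorem 1 from a finite sample bound, which rests on the following construction. Fix $r>0$ and an integer $k\ge1$. Let $g_1,\dots,g_k$ be independent copies of $\epsilon$, independent of the sample, and define

$$v_b=\sqrt{\frac\pi2}\ \frac rk\ \sum_{j=1}^kb_j\,g_j\qquad\text{for } b\in\{-1,1\}^k.$$

**Lemma 1** (see [16]). *Let $\|w\|=r$ and let $b(w)_j=\operatorname{sign}(g_j^\top w)$. Then $v_{b(w)}$ is a $\sigma$-approximation of $w$ with $\sigma=r\sqrt{\pi/(2k)}$.*

*Proof.* Given $\|u\|\le1$, write $u=aw+u'$ with $u'$ orthogonal to $w$, so that $a=w^\top u/r^2$. The variable $g_j^\top u'$ has mean zero and is independent of $g_j^\top w$. Hence

$$\mathbb E\,[\operatorname{sign}(g_j^\top w)\ g_j^\top u]=a\,\mathbb E\,|g_j^\top w|=\sqrt{\frac2\pi}\ \frac{w^\top u}r.$$

So $v_{b(w)}^\top u$ is the average of $k$ independent variables, each with mean $w^\top u$ and second moment $\frac\pi2r^2\|u\|^2$. Its variance is at most $\pi r^2/(2k)$. $\square$

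**Theorem 2.** *Fix $r>0$ and an integer $k\ge1$. With probability at least $1-e^{-k}$ over the sample, every $w$ with $\|w\|\le r$ satisfies*

$$L_{\rm ramp}(w)\le\hat L^n_{\rm ramp}(w)+\frac{3Kr}{\sqrt k}+\sqrt{\frac kn}.\tag{6}$$

*Proof.* Add a coordinate in which all features vanish. Weight placed there changes no score, so it suffices to treat $\|w\|=r$. Define

$$\Delta(v)=L_{\rm ramp}(v)-\hat L^n_{\rm ramp}(v),\qquad D=\mathbb E_g\Big[\max_b\Delta(v_b)\Big].$$

The number $D$ depends on the sample but not on $w$. Apply (3) and lemma 1 to both terms of $\Delta$. For every sample and every $w$ of norm $r$ this gives

$$\Delta(w)\ \le\ \mathbb E_g[\Delta(v_{b(w)})]+2Kr\sqrt{\frac{\pi}{2k}}\ \le\ D+\frac{3Kr}{\sqrt k}.$$

It remains to bound $D$, which we do by the usual argument for a finite class. Hoeffding's lemma [9] states that $\mathbb E\,e^{\tau(\mathbb EX-X)}\le e^{\tau^2/8}$ for any random variable $X\in[0,1]$ and any real $\tau$. Take $t=4\sqrt{kn}$. For fixed $g$ and $b$, independence of the $n$ pairs gives $\mathbb E\,e^{t\Delta(v_b)}\le e^{t^2/(8n)}=e^{2k}$. By the inequalities of Markov and Jensen,

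$$P\Big[D>\sqrt{k/n}\Big]\ \le\ e^{-4k}\,\mathbb E\,e^{tD}\ \le\ e^{-4k}\sum_b\mathbb E\,\mathbb E_g\,e^{t\Delta(v_b)}\ \le\ e^{-4k}\,2^k\,e^{2k}\ \le\ e^{-k}.\qquad\square$$

We can now prove theorem 1. Comparing $\hat w_n$ with $0$ in (5) shows that $\|\hat w_n\|^2\le2n/\gamma_n$. We therefore apply theorem 2 with

$$r^2=2n/\gamma_n,\qquad k=\lceil n/\sqrt{\gamma_n}\,\rceil.$$

Both $r^2/k$ and $k/n$ tend to zero. Also $k\ge\sqrt n$ for large $n$, so the failure probabilities are summable. By the Borel–Cantelli lemma, (5), and the strong law of large numbers, each fixed $w\in\ell_2$ almost surely satisfies

$$L_{\rm ramp}(\hat w_n)\ \le\ \hat L^n_{\rm ramp}(\hat w_n)+o(1)\ \le\ \hat L^n_{\rm ramp}(w)+\frac{\gamma_n}{2n}\|w\|^2+o(1)\ \longrightarrow\ L_{\rm ramp}(w).$$

Letting $w$ run through a sequence that approaches the infimum in (2), we get $L_{\rm ramp}(\hat w_n)\to L^*$ almost surely. By (1) and (4), both $L(\hat w_n)$ and $L_{\rm probit}(c_n\hat w_n)$ lie between $L^*$ and $L_{\rm ramp}(\hat w_n)+K/c_n$. This proves theorem 1.

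## 4 Consistency of Probit Loss

The same argument gives the other consistency theorem of [14], with its assumption $\lambda_n\ln n/n\to0$ weakened to $\lambda_n/n\to0$.

**Theorem 3** (Consistency of probit loss). *Let $\hat w_n$ minimize $\hat L^n_{\rm probit}(w)+\frac{\lambda_n}{2n}\|w\|^2$, where $0<\lambda_n\to\infty$ and $\lambda_n/n\to0$. Then $L_{\rm probit}(\hat w_n)\to L^*$ almost surely.*

The proof that $L_{\rm ramp}(\hat w_n)\to L^*$ used only that the loss lies in $[0,1]$, ignores an unused coordinate, and satisfies (2) and (3) for some constant $K$. For probit loss the first two properties are clear, and the analogue of (2) follows from (2) and (4).

To check (3), fix $(x,y)$ and let $U$ be the set of unit vectors along the nonzero differences $\phi(x,s)-\phi(x,t)$. The task loss of a weight sequence is determined by the signs of its inner products with the members of $U$. The signs of $(v+\epsilon)^\top u$ and $(w+\epsilon)^\top u$ differ only when the standard normal variable $-\epsilon^\top u$ falls between $v^\top u$ and $w^\top u$. Its density is less than $1$, so

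$$|L_{\rm probit}(v,x,y)-L_{\rm probit}(w,x,y)|\le\sum_{u\in U}|(v-w)^\top u|.$$

This gives (3) with $K=|\mathcal S|^2$ and proves theorem 3.

## 5 Necessity of Vanishing Regularization

The sequence $\gamma_n=n$ meets the hypotheses printed in [14]. The next theorem shows that it must be excluded, along with every other sequence for which $\gamma_n/n\not\to0$.

**Theorem 4.** *If $\limsup\gamma_n/n>0$, there is a binary problem with one feature for which $L^*=1/3$ and, almost surely, $L_{\rm probit}((\ln n)\hat w_n)\ge1/2$ for infinitely many $n$, where $\hat w_n$ is given by (5).*

*Proof.* Choose $a\in(0,1]$ such that $\gamma_n/n\ge2a^2$ for infinitely many $n$. For these $n$ we have $|\hat w_n|\le\sqrt{2n/\gamma_n}\le1/a$. Take $\mathcal S=\mathcal Y=\{-1,1\}$ with zero-one loss and $\phi(x,s)=sx/2$. Let $y=1$ always, and let $x=a$ with probability $1/3$ and $x=-a/4$ otherwise. Negative, positive and zero weights have task loss $1/3$, $2/3$ and $1$ respectively, so $L^*=1/3$.

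Here $L_{\rm ramp}(w,x,1)=\min(1,\max(0,1-wx))$. If $p_n$ is the fraction of the sample with $x=a$, then for $0<w\le1/a$ we have

$$\hat L^n_{\rm ramp}(w)=1-p_naw,\qquad\hat L^n_{\rm ramp}(-w)=1-(1-p_n)aw/4.$$

Almost surely $p_n>1/5$ for all large $n$, and then $w$ has a strictly smaller objective value than $-w$. So $\hat w_n\ge0$ for infinitely many $n$. For those $n$ the weight $(\ln n)\hat w_n+\epsilon$ is positive with probability at least $1/2$, and its expected task loss is at least $1/2$. $\square$

## 6 A Comparison of Proofs and Rates

The proof in [14] needs the PAC-Bayesian theorem, the divergence between two Gaussian measures on sequence space, and a tail estimate that splits the labels by margin. It must also tie the noise level to the regularization so that $\hat w_n$ minimizes the bound, which is the source of the factor $\ln^2n$. None of these steps occurs above. The single inequality (3) gives both the comparison with probit loss and the reduction to a finite class, and $c_n$ is unrelated to $\gamma_n$.

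One could instead obtain a bound like theorem 2 from symmetrization, the bounded differences inequality and vector contraction [5, 13]. That derivation is brief if the three results are quoted, but the difficulty then sits in the contraction inequality. Its proof in [13] combines a Khintchine-type inequality with an induction over the sample, and is by itself longer than the proofs of lemma 1 and theorem 2 together.

The closest arguments are those by compression. Projection followed by rounding [1, 8] has two errors to control and a grid to count. The codes of [6] grow with the dimension and are turned into generalization bounds through covering numbers. With signs there is one error, controlled by a second moment, and the count is $2^k$ in every dimension.

The price of the simpler proof is a weaker finite sample bound. For $r\ge1$, taking $k=\lceil Kr\sqrt n\,\rceil$ in (6) gives a deviation of order $(|\mathcal S|r^2/n)^{1/4}$. Contraction gives the exponent $1/2$, and the bound in [14] depends on $|\mathcal S|$ only through its logarithm. These differences do not affect consistency, where $\mathcal S$ is fixed.

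## 7 Discussion and Open Problems

Ramp loss and probit loss are consistent for the same reason. Each is bounded, has infimum $L^*$, and is insensitive to small errors in inner products, so that $o(n)$ bits describe the learned predictor well enough. We have shown that the condition $\gamma_n/n\to0$ is necessary, but we have not determined how far $\gamma_n\to\infty$ can be relaxed. We also do not know whether an equally short counting argument can reach the exponent $1/2$.

## Footnotes

¹ For $u\in\ell_2$ the series $\epsilon^\top u$ converges almost surely. These sums are jointly Gaussian with mean zero and $\mathbb E[(\epsilon^\top u)(\epsilon^\top u')]=u^\top u'$. Although $\epsilon\notin\ell_2$, Fubini's theorem shows that almost every $\epsilon$ has convergent scores at almost every $x$. The definitions of the losses and the relations (1) require nothing more of a weight sequence, so they apply to $w+\sigma\epsilon$ and to the $v_b$ of section 3.

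² A minimizer exists. Projecting $w$ onto the span of the finitely many vectors $\phi(x_i,s)$ preserves the empirical loss and does not increase the norm, and on that span the objective is continuous and coercive. The same holds for probit loss, whose continuity follows from the displayed inequality in section 4.
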